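# Beyond One-Step Effects: Nesting Determines the Cost of Exploration for LLM Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Two rollouts of a language agent can reach the same environment state and still have different futures, because their histories differ. We determine what this hidden dependence costs when rewards are rare and states can be restored. A *credit matrix* $\omega$ bounds how much the content of turn $t$ can shift the effect of a later turn $j$. Its *nest sum* $\Phi(\omega)$ is a weighted count of chains of nested intervals $[t,j]$. For every $\omega$, any algorithm needs $\Phi/2$ interactions in the worst case to estimate the policy gradient on the scale of the success probability, or even to find one success. Conversely, an exactly unbiased collector needs only $\mathrm{poly}(S,H,1/\alpha)\,\Phi^{O(\log S)}$ interactions. Here $H$ is the horizon, $S$ the number of effects per turn, and $\alpha$ a one-turn probability floor. The bound uses no verifier and does not depend on the number of actions or the success probability. For fixed $S$ and $\alpha$, exploration is therefore polynomial exactly when $\Phi$ is. In particular, a single delay of any length is cheap, and stationary bounded credit has worst-case cost $e^{\Theta(\sqrt H)}$. Particle methods guided by effects need $e^{\Omega(H)}$ in both cases.

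## 1 Introduction

With sparse rewards, a language agent learns only from the successes it manages to sample. Over $H$ turns the success probability can be exponentially small, and ordinary rollouts then return a zero gradient. A restorable environment offers a way out, since a collector can return to promising histories and branch from them.

Effect-Class Exploration (ECE; Anonymous, 2027) groups candidate actions by their one-step outcome, continues one representative per group, and reweights to keep the gradient unbiased. It groups only once and pays a probe for every candidate, so its cost–variance formulas cap its gain over direct sampling at a factor $H$. Exponential gains are known when an accurate process verifier is supplied (Rohatgi et al., 2025; Golowich et al., 2026). That moves the difficulty into the verifier.

The obstacle to using effects alone is the one ECE's authors identify: histories with equal effects are not interchangeable. Reasoning written at one turn may decide a much later turn and leave no trace in between. For which kinds of history dependence can effects make exploration polynomial?

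We show that the answer depends on how the delayed dependences are *nested*. The paper makes three contributions.

- **A lower bound for every credit matrix.** The nest sum bounds the cost of all adaptive algorithms, biased or not.
- **An unbiased collector that matches it.** For fixed $S$ and $\alpha$, the optimal budget is polynomially equivalent to $H\Phi$ (Theorem 1).
- **A version for unknown credit.** A second collector needs no matrix, and its condition concerns only typical trajectories (Theorem 2).

## 2 Related Work

**Sampling by classes.** Resampling within classes at every step is the weighted ensemble method (Huber & Kim, 1996; Webber et al., 2020) and, for trees, heuristic sampling (Chen, 1992). Liu et al. (2026) give an asymptotic efficiency criterion for weighted ensembles of language-model rollouts. This method is the base case of our recursion. Our weights are those of Horvitz & Thompson (1952), combined across proposals as in Veach & Guibas (1995).

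**Guided generation and rewinding.** Aldous & Vazirani (1994) analyze population search in trees through an imbalance parameter. Rohatgi et al. (2025), Golowich et al. (2026) and Zhu & Lu (2026) bound the cost of backtracking or particle filtering through the error of a verifier. Section 3 gives an easy instance on which every effect-based verifier has exponentially large error. Azarmehr et al. (2026a) find the optimal rewinding strategy for fully observed chains, and Azarmehr et al. (2026b) study state identification in partially observed ones. In a model of in-context search, Wolf et al. (2026) obtain a guarantee that is exponential in the feedback delay. We know of no earlier characterization in terms of nested dependence.

**Lookahead and recursion.** Pilot lookahead (Lin et al., 2013), nested samplers (Cazenave, 2009; Naesseth et al., 2015) and backjumping (Prosser, 1993) are established techniques. Our overlapping two-thirds recursion resembles Stooge sort (Cormen et al., 2001). The rank in Section 5.3 is modeled on decision-tree rank (Ehrenfeucht & Haussler, 1989).

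## 3 Preliminary Study

Let $H=2n$. In each of its first $n$ turns, an agent writes reasoning that is sound with probability $1/2$. Neither the text nor the environment reveals whether it is. Each of the last $n$ turns relies on one earlier turn, and the episode fails if that turn was unsound. The *queue agent* uses its turns in the order written. The *stack agent* uses them in reverse.

Both agents succeed with probability $2^{-n}$ and have the same distribution of effect sequences. At every turn they also have the same joint distribution of effect and true value. After $n$ turns all histories share one effect, and only a fraction $2^{-n}$ can still succeed.

Yet the queue agent is easy. When the $i$th check fails, turns $1,\dots,i-1$ have been verified, so we keep them and regenerate the rest. This takes $n+1$ rollouts on average. For the stack agent, repairing a turn erases every turn verified so far. The argument of Appendix A.4 shows that no strategy avoids a cost of order $2^n$.

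> **Nesting Barrier.** A delayed dependence is cheap to repair by itself. It becomes expensive when other dependences begin and end inside it, because every repair must redo them.

## 4 Method

### 4.1 Learning Objective

An *agent* is a policy together with an environment and a starting history $h_0$. Its positive-probability histories form a finite tree of depth $H\ge2$, with early terminations padded. Each history $h$ has a depth $|h|$ and an observed *effect* $z(h)$. This can be ECE's complete effect record or any coarsening of it. Effects carry their depth, and at most $S\ge2$ occur at each depth. Success is an effect $\star$ of depth $H$.

Write $v_c(h)$ for the probability that a rollout from $h$ has effect $c$ at depth $|c|\ge|h|$. With score $\psi(\tau)=\nabla_\theta\log p_\theta(\tau)$, the objective and its gradient are
$$J=v_\star(h_0),\qquad g=\mathbb E[\mathbf 1_\star\,\psi].$$
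Let $G$ be the largest score norm on a successful trajectory, or $0$ if there is none. An estimate is *$\varepsilon$-accurate* if
$$\mathbb E\|\widehat g-g\|\le\varepsilon GJ. \tag{1}$$
The zero estimate attains $\varepsilon=1$, so (1) stays meaningful however small $J$ is.

One *interaction* selects a stored history and extends it by one policy turn. All budgets are hard caps on the number of interactions.

### 4.2 Effect Classes and Hidden Credit

An effect is *viable* if $\star$ can be reached from it in the graph of possible consecutive effects. A *cell* is an interval $I=[t,j]$ with $1\le t<j\le H$. A *credit matrix* assigns each cell a number $\omega(t,j)\ge0$. We write $\omega(A\times B)$ for the sum over $t\in A$ and $j\in B$.

The class $\mathcal A(S,\alpha,\omega)$ consists of the agents that satisfy two conditions for every viable $c$.

**(F) Floor.** If $|c|=|h|+1$, then $v_c(h)=0$ or $v_c(h)\ge\alpha$.

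**(C) Credit.** Let $h_t$ have parent $h_{t-1}$. Let $z$ be an effect of depth $j$ with $t\le j<|c|$ and $v_z(h_t)>0$. Then
$$\Pr(c\mid h_t,z)\le\exp\Big(\sum_{k=j+1}^{|c|}\omega(t,k)\Big)\Pr(c\mid h_{t-1},z).$$

Thus $\omega(t,k)$ bounds the part of turn $t$'s influence on turn $k$ that bypasses an intermediate effect. Every agent satisfies these conditions for some $\alpha$ and $\omega$. If the current effect determines the law of the next effect, then $\omega=0$ suffices.

A *nest* is a set of cells totally ordered by inclusion, with shared endpoints allowed. The *nest sum* is
$$\Phi(\omega)=\sum_{\text{nests }\mathcal N}\ \prod_{I\in\mathcal N}x_I,\qquad x_I=e^{\omega(I)}-1. \tag{2}$$
The empty nest contributes $1$. The agents of Section 3 each have $n$ cells of credit $\log2$. The queue has $\Phi=n+1$ and the stack has $\Phi=2^n$.

### 4.3 Representative Continuations

A *population* $\eta$ is a list of atoms $(w_i,y_i)$ with positive weights and histories of equal depth. Put $\eta(f)=\sum_iw_if(y_i)$.

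The operation *Select* takes a count $m$ and a family of nonnegative scores $u$ on the atoms. For each score with $\eta(u)>0$, it draws $m$ atoms independently with probabilities $w_iu_i/\eta(u)$. Each draw of atom $i$ keeps its history and receives weight
$$\frac{w_i}{\lambda_i},\qquad \lambda_i=m\sum_{u:\,\eta(u)>0}\frac{w_iu_i}{\eta(u)}. \tag{3}$$
Our scores always ensure $\lambda_i>0$. With $m=1$ and indicators of current effects as scores, this is ECE's rule. We also use estimated probabilities of *future* effects as scores.

### 4.4 Nested Collection

The collector is assembled from samplers for windows of turns, using three operations.

1. **Base.** In a window with little credit, apply Select by current effect at every turn.
2. **Glue.** Given overlapping windows $(a,j]$ and $(t,b]$, use the first sampler to produce depth-$t$ histories suited to each effect at depth $j$. Continue them with the second sampler.
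3. **Compress.** Estimate each atom's chance of reaching each target effect by separate calls. Then apply Select with these scores, leaving $O(S)$ atoms.

The gradient estimate is an average of $\eta(\mathbf 1_\star\psi)$ over final populations. Appendix A.3 specifies all parameters.

### 4.5 Interaction Cost and Resource Allocation

Let $B^\star$ be the smallest budget with which some algorithm is $\tfrac12$-accurate on every agent in $\mathcal A(S,\alpha,\omega)$.

**Theorem 1 (The nest sum determines the budget).** *There is an absolute constant $C$ such that, for all $H,S\ge2$, all $0<\alpha\le\frac12$ and every credit matrix $\omega$,*
$$\max\{H,\ \Phi(\omega)/2\}\ \le\ B^\star\ \le\ (SH/\alpha)^{C}\,\Phi(\omega)^{C\log S}.$$
*More precisely, let $0<\varepsilon<1$.*

*(a) Given $S,\alpha,\omega$, the nested collector is $\varepsilon$-accurate on the class with budget*
$$(SH/\alpha)^{O(1)}\,\Phi^{O(\log S)}\,\varepsilon^{-2}\log(e/\varepsilon).$$
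*It remains unbiased and within budget when (F) or (C) fails.*

*(b) Any algorithm that finds a success with probability at least $p$ on every agent of the class with $J>0$ needs budget at least $p\Phi$. Any algorithm that is $\varepsilon$-accurate on the class needs at least $(1-\varepsilon)\Phi$. Both bounds hold even if an interaction reveals the next-turn probabilities and lets the algorithm choose among the possible turns.*

*Proof sketch.* A window's nest sum is one plus a sum of nonnegative masses on its cells. Cutting at two quantiles of this mass gives two overlapping windows, each with at most two thirds of the nest sum. Apart from one cell, which is treated separately, the cells spanning the overlap have bounded total credit. Otherwise they would create too many nests. Gluing therefore costs a factor $S^{O(1)}$ at each of $O(\log\Phi)$ levels.

For the lower bound, each cell holds a hidden bit that can cause a failure. Every failure at a cell wastes a separately verified bit at each cell inside it. Solving the resulting linear inequalities gives exactly (2). Appendices A.3 and A.4 contain the proofs. □

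The proof of (a) applies to any bounded $\psi$. Taking $\psi\equiv1$ estimates $J$ to expected relative error $\varepsilon$.

## 5 Consequences

### 5.1 Comparison with Forward Collectors

Call an algorithm *forward* if, for each $t$, it generates all its depth-$t$ histories before extending any of them. With a fixed number of particles, direct sampling, ECE, weighted ensembles and particle filters with effect-based verifiers can all be run this way.

**Proposition 1 (Forward collectors pay for all pending credit).** *For forward algorithms, Theorem 1(b) also holds with $\Phi$ replaced by $\max_t e^{\omega((0,t]\times(t,H])}$.*

### 5.2 A Square-Root Law

**Corollary 1 (Stationary credit).** *If $\omega(t,j)=f(j-t)$ and $\sum_rf(r)\le\beta$, then*
$$\Phi\le e^{\beta+\sqrt{\beta H}}.$$
*For fixed $\beta>0$, the flat profile $f\equiv\beta/H$ has $\Phi=e^{(1+o(1))\sqrt{\beta H}}$. Hence, for fixed $S,\alpha,\beta$, the largest $B^\star$ over stationary profiles is $e^{\Theta(\sqrt H)}$.*

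| Credit pattern | Forward collectors | Optimal budget |
|---|---|---|
| Queue | $e^{\Omega(H)}$ | $H^{\Theta(1)}$ |
| Flat stationary | $e^{\Omega(H)}$ | $e^{\Theta(\sqrt H)}$ |
| Stack | $e^{\Omega(H)}$ | $e^{\Theta(H)}$ |

Table 1: **Budgets for fixed $S$, $\alpha$ and $\beta$.** Every row has bounded credit per turn and pending credit linear in $H$.

### 5.3 Unknown and History-Dependent Credit

Theorem 1 assumes a known matrix that holds uniformly. The following notion drops both requirements.

Fix $K\ge1$ and consider pairs $(h,c)$ with $v_c(h)>0$. The pairs $(h,z(h))$ have rank $-1$. For $d\ge0$, take a rollout from $h$ conditioned on reaching $c$. An effect $z$ is a *witness* at depth $t$ if $(h_t,z)$ has rank at most $d-1$ and
$$\frac{v_c(h_{t+1})}{v_c(h)}\le K\,\frac{v_z(h_t)}{v_z(h)}. \tag{4}$$
In words, progress toward $c$ is explained by progress toward an easier effect. The pair $(h,c)$ has *rank at most $d$ with defect $\delta$* if, with probability at least $1-\delta$, every depth $|h|\le t<|c|$ has a witness. The defect is $1/4$ when unspecified.

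The collector $U_d(h)$ starts from the atom $(1,h)$. At each depth it applies Select with one score per effect, then extends every draw by one turn. Current effects are scored by their indicators. A deeper effect is scored at atom $y$ by the average mass that $r$ independent runs of $U_{d-1}(y)$ place on it. These deeper scores are zero when $d=0$.

**Theorem 2 (Collection without a credit matrix).** *Let $0<\varepsilon\le1/8$, $r=\lceil\log_2(4H/\varepsilon)\rceil$ and $m=\lceil16rKSH^3/\varepsilon^2\rceil$.*

*(a) The collector $U_d$ is always unbiased and uses $(KSH/\varepsilon)^{O(d+1)}$ interactions. If $(h_0,\star)$ has rank at most $d$ with defect $\delta$, it is $(\varepsilon+2\delta)$-accurate.*

*(b) Let $\beta=\max_t\sum_j\omega(t,j)$, and let $D$ be the largest size of a nest of positive-credit cells. For every agent in $\mathcal A(S,\alpha,\omega)$ with $J>0$, the pair $(h_0,\star)$ has rank at most $\min\{D,\lfloor\log_2\Phi\rfloor\}$, with defect $0$ and $K=e^{1+\beta}/\alpha$.*

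Distinct cells with the same delay $j-t$ cannot be nested. Credit confined to $d$ delays therefore costs $(SHe^\beta/\alpha\varepsilon)^{O(d+1)}$, however long the delays are and without knowing them. For fixed $d$, this is polynomial in $S$ as well.

The exponent must be linear in $d$. Put credit $1/d$ on the delays $\ell,2\ell,\dots,d\ell$, where $\ell=\lfloor H/(d+1)\rfloor$. Building a nest from the outside in leaves at least $\ell$ choices at each delay. Thus $\Phi\ge(\ell/d)^d$, and Theorem 1(b) requires $\Omega(H^d)$ interactions for fixed $d$.

## 6 Conclusion

Observed effects can replace a process verifier and give exponential savings, even when the hidden history largely determines the future. For a bounded number of effects and a fixed floor, the nest sum says exactly when the cost is polynomial.

The results concern worst-case interaction counts at a fixed policy. The constants are large, and we have not measured credit matrices of trained models. Two questions remain open: whether the factor $\log S$ in Theorem 1 can be removed, and whether a budget polynomial in $\Phi$ is possible without knowing $\omega$. In that setting Theorem 2 gives a quasi-polynomial budget.

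## A Proofs

### A.1 Estimator Properties

**Lemma 1 (Selection).** *Fix a population and its scores. Suppose each draw of atom $i$ independently produces a vector with mean $f_i$ and second moment $\sigma_i^2$. The sum $X$ of these vectors, with weights (3), satisfies*
$$\mathbb EX=\sum_iw_if_i,\qquad \mathbb E\|X-\mathbb EX\|^2\le\sum_i\frac{w_i^2\sigma_i^2}{\lambda_i}.$$

*Proof.* Atom $i$ is drawn $\lambda_i$ times in expectation, which gives the mean. The draws are independent, so the variance is at most the sum of their second moments, $\sum_i\lambda_i(w_i/\lambda_i)^2\sigma_i^2$. □

**Lemma 2 (Replacing a history by a later effect).** *Assume (F) and (C). Let $y$ extend $h$, let $c$ be viable, and let $|y|\le j\le|c|$. For effects $z$ of depth $j$, put $\rho_z=\Pr(c\mid h,z)$, with $\rho_z=0$ if $v_z(h)=0$. Then $\rho_z>0$ only for viable $z$, and*
$$\sum_z\rho_zv_z(h)=v_c(h),\qquad v_c(y)\le e^{\omega((|h|,|y|]\times(j,|c|])}\sum_z\rho_zv_z(y). \tag{5}$$
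*If $y'$ is a child of $y$ of depth $t\le|c|$, then*
$$v_c(y')\le\alpha^{-1}e^{\omega(\{t\}\times(t,|c|])}\,v_c(y). \tag{6}$$

*Proof.* An effect that can precede a viable effect is viable. The identity in (5) is the law of total probability. For the inequality, write $v_c(y)=\sum_zv_z(y)\Pr(c\mid y,z)$ and apply (C) to each turn between $h$ and $y$. The case $j=|c|$ is trivial.

For (6), suppose $v_c(y')>0$. Then $z=z(y')$ is viable, so $v_z(y)\ge\alpha$ and $\Pr(c\mid y,z)\le v_c(y)/\alpha$. This finishes the case $t=|c|$. Otherwise apply (C) with $j=t$. □

### A.2 Nest Sums of Windows

The cells of the *window* $(a,b]$ are those with $a<t<j\le b$. Let $\Phi(a,b)$ be the sum (2) restricted to these cells. It equals $1$ if there are none. Let $\mu(I)$ be the total weight of nests whose outermost cell is $I$. Then
$$\Phi(a,b)=1+\sum_{I\text{ in }(a,b]}\mu(I). \tag{7}$$

**Lemma 3 (Overlap and outer credit).** *Let $a\le a'$ and $b'\le b$.*

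*(i) $\Phi(a',b')\ge\Phi(a',b)+\Phi(a,b')-\Phi(a,b)$.*

*(ii) Let $R$ be a set of cells of $(a,b]$, each of which strictly contains every cell of $(a',b']$. Then*
$$\omega(R)\le\sum_{I\in R}x_I\le\frac{\Phi(a,b)}{\Phi(a',b')}-1.$$

*Proof.* Part (i) is inclusion–exclusion in (7). For (ii), adding at most one cell of $R$ to a nest of $(a',b']$ gives distinct nests of $(a,b]$. Their total weight is $\Phi(a',b')(1+\sum_Rx_I)$. Finally, $\omega(I)\le x_I$. □

### A.3 Proof of the Upper Bound

A *sampler* for $(a,b]$ takes a request $(h,s,k)$ with $a\le|h|\le s\le k\le b$ and a tolerance $\delta\in(0,1)$. It returns a population $\eta$ of depth-$s$ extensions of $h$. It must be unbiased for every agent, meaning $\mathbb E\eta(f)=\mathbb E[f(h_s)\mid h]$ for all $f$.

The sampler has *type* $(M,N,T)$, where $M\ge1$, if the following hold.

- It always returns at most $N$ atoms and uses at most $T\log(e/\delta)$ interactions.
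- For agents in $\mathcal A(S,\alpha,\omega)$, its output can be coupled with an *ideal* population $\eta^\circ$ so that $\Pr(\eta\ne\eta^\circ)\le\delta$. The ideal population is unbiased, has at most $N$ atoms, and satisfies
$$\mathbb E\,\eta^\circ(v_c)^2\le M\,v_c(h)^2\quad\text{for every viable }c\text{ of depth }k. \tag{8}$$

Ideal populations appear only in the analysis. When samplers are composed, the ideal process replaces each call by its ideal version. We couple the two processes until their first disagreement and add the tolerances.

**Lemma 4 (Base).** *If $\Phi(a,b)<3$, the window has a sampler of type $(2,mS,mSH)$ with $m=\lceil2e^4H/\alpha\rceil$.*

*Proof.* Start from $(1,h)$. At each depth $l<s$, apply Select with $m$ draws per current effect and extend each draw by one turn. Call the populations $\eta_l$, and take $\eta^\circ=\eta_s$. Lemma 1 gives unbiasedness.

We prove by induction on $u$ that $\mathbb E\eta_u(v_c)^2\le2v_c(h)^2$ for all viable $c$ with $u\le|c|\le b$. The case $u=|h|$ is immediate.

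The window's total credit is at most $\Phi(a,b)-1<2$. Consider an atom $y$ of depth $l<u$ with effect $z$, and a random child $y'$. Apply (6), then (5) with $j=l$. These use disjoint sets of cells, so
$$\mathbb E[v_c(y')^2\mid y]\le v_c(y)\max_{y'}v_c(y')\le e^4\rho_z^2/\alpha .$$
The sequence $\eta_l(v_c)$ is a martingale, and each draw in class $z$ has weight $\eta_l(v_z)/m$. By the induction hypothesis and (5), the increment at depth $l$ has second moment at most
$$\frac{e^4}{\alpha m}\sum_z\rho_z^2\,\mathbb E\eta_l(v_z)^2\le\frac{2e^4}{\alpha m}\Big(\sum_z\rho_zv_z(h)\Big)^2\le\frac{v_c(h)^2}{H}.$$
Summing at most $H$ increments completes the induction. □

**Lemma 5 (Compression).** *A sampler of type $(M,N,T)$ yields one of type $(2,\,18S,\,(SMN)^{O(1)}T)$ for the same window.*

*Proof.* Answer a request $(h,s,k)$ as follows.

1. Make $n=\lceil2M\rceil$ independent calls with this request and tolerance $\delta/(2n)$. Pool them into $\bar\eta$, dividing the weights by $n$.
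2. For each atom $y$, make $r$ groups of $n'=\lceil32M\rceil$ independent calls with request $(y,k,k)$ and tolerance $1/(8n')$. Here $r$ is the least odd integer at least $8\log(2nNS/\delta)$. Let $\widehat v_c(y)$ be the median over groups of the average mass on effect $c$.
3. Apply Select with $m=12$, using the scores $\widehat v_c$ and the constant score $1$.

The output is unbiased by Lemma 1. It has at most $12(S+1)\le18S$ atoms. Its cost is at most
$$nT\log(2en/\delta)+nNrn'T\log(8en'),$$
which is within the stated bound.

Let $c$ be viable. By the coupling and Chebyshev's inequality, a group average lies within $v_c(y)/2$ of $v_c(y)$ with probability at least $1-\frac18-4M/n'\ge\frac34$. If $v_c(y)=0$, it is exactly zero. Hoeffding's inequality then puts the median in $[v_c(y)/2,\,2v_c(y)]$, except with probability $e^{-r/8}$.

In the ideal process, use ideal calls in step 1 and clip each viable score to this interval. A union bound shows that the two processes disagree with probability at most $\delta$. The ideal output is unbiased by Lemma 1.

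After clipping, every atom with $v_c(y_i)>0$ has $\lambda_i\ge3w_iv_c(y_i)/\bar\eta(v_c)$. Lemma 1 bounds the conditional variance of $\eta^\circ(v_c)$ by $\bar\eta(v_c)^2/3$. Therefore
$$\mathbb E\eta^\circ(v_c)^2\le\tfrac43(1+M/n)\,v_c(h)^2\le2v_c(h)^2.\qquad\square$$

Say that a window has *price* $T$ if it has a sampler of type $(2,18S,T)$.

**Lemma 6 (Gluing).** *Let $a\le t\le j\le b$ and $L=e^{\omega((a,t]\times(j,b])}$. If $(a,j]$ and $(t,b]$ both have price $T$, then $(a,b]$ has price $(SL)^{C_1}T$ for an absolute constant $C_1$.*

*Proof.* Consider a request $(h,s,k)$. If $k\le j$ or $|h|\ge t$, one of the given samplers answers it.

Otherwise call the first sampler with $(h,\min\{s,t\},j)$, obtaining $\eta_1$. If $s\le t$, return it. If $s>t$, replace each atom $(w,y)$ by $w$ times the second sampler's output on $(y,s,k)$, obtaining $\eta_2$. Give every call tolerance $\delta/(19S)$. The result is unbiased by the tower property.

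Let $c$ be viable of depth $k$. In the ideal process, (5), Minkowski's inequality and (8) give
$$\|\eta_1(v_c)\|_{2}\le L\sum_z\rho_z\|\eta_1(v_z)\|_{2}\le\sqrt2\,L\,v_c(h),$$
where $\|\cdot\|_2$ denotes the root second moment. Conditionally on $\eta_1$, Minkowski's inequality and (8) give
$$\mathbb E[\eta_2(v_c)^2\mid\eta_1]\le2\,\eta_1(v_c)^2.$$
We have built a sampler of type $(4L^2,(18S)^2,S^{O(1)}T)$. Apply Lemma 5. □

**Proof of Theorem 1(a).** By Lemmas 4 and 5, every window with nest sum below $3$ has price $T_0=(SH/\alpha)^{O(1)}$. Set
$$A=(e^2S)^{C_1},\qquad\gamma=C_1+\frac{3\log A}{\log(3/2)}=O(\log S).$$
We show by induction on $b-a$ that $(a,b]$ has price $T_0\Phi(a,b)^\gamma$. We may assume $F:=\Phi(a,b)\ge3$.

*Choosing the cut.* Let $t$ be the least integer above $a$ with $\Phi(t,b)\le2F/3$. Let $j$ be the least integer with $\Phi(a,j)>2F/3$. Both are at most $b$. The windows $(a,j-1]$ and $(t,b]$ are shorter than $(a,b]$ and have nest sums at most $2F/3$. Lemma 3(i) gives
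$$\Phi(t-1,j)>F/3\ge1. \tag{9}$$
Hence $(t-1,j]$ contains a cell, and $t<j$.

*First gluing.* Glue $(t-1,j-1]$ and $(t,j]$ to obtain $(t-1,j]$. The factor is $L_0=e^{\omega(t,j)}$. Both pieces have nest sum at most $2F/3$, by inclusion in the two windows above. Both also have nest sum at most $F/L_0$, by Lemma 3(ii) with $R=\{[t,j]\}$. The resulting price is at most
$$(SL_0)^{C_1}\,T_0F^\gamma\min\{2/3,\,1/L_0\}^\gamma\le A\,(2/3)^{\gamma-C_1}\,T_0F^\gamma .$$

*Two more gluings.* Glue $(t-1,j]$ and $(t,b]$ to obtain $(t-1,b]$. Then glue $(a,j-1]$ and $(t-1,b]$ to obtain $(a,b]$. The two credit rectangles are $\{t\}\times(j,b]$ and $(a,t-1]\times(j-1,b]$. Their cells strictly contain $[t,j]$, so each rectangle has credit below $2$ by Lemma 3(ii) and (9). Each gluing therefore costs a factor at most $A$. The final price is at most
$$A^3(2/3)^{\gamma-C_1}T_0F^\gamma=T_0F^\gamma ,$$
which completes the induction.

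*The gradient.* Make $n=\lceil8/\varepsilon^2\rceil$ independent calls with request $(h_0,H,H)$ and $\delta=\varepsilon^2/32$. Average their values of $\eta(\mathbf 1_\star\psi)$. If $J=0$, the estimate is zero. Otherwise (8) shows that the ideal average has expected error at most $GJ\sqrt{2/n}\le\varepsilon GJ/2$.

For one call, let $E=\{\eta\ne\eta^\circ\}$. Both populations are unbiased and agree outside $E$, so
$$\mathbb E[\eta(\mathbf 1_\star)\mathbf 1_E]=\mathbb E[\eta^\circ(\mathbf 1_\star)\mathbf 1_E]\le J\sqrt{2\delta}=\varepsilon J/4 .$$
The real and ideal estimates thus differ by at most $\varepsilon GJ/2$ in expectation. This proves (1). □

### A.4 Proof of the Lower Bound

**The hard agents.** Put $q_I=e^{-\omega(I)}$. We may assume every $q_I$ is rational. Indeed, lowering $\omega$ shrinks the class, and $\Phi$ is continuous.

The environment is either *alive* or *dead*. The action *continue* preserves its state, and *quit* makes it permanently dead. Success means being alive at depth $H$.

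At each turn the policy also writes one of $N$ thoughts, chosen uniformly. A thought at turn $t$ carries a hidden bit $X_{[t,j]}$ for each $j>t$. Choose $N$ so that a list of $N$ bit vectors can reproduce exactly the product law with $\Pr(X_I=1)=q_I$. At every history, assign this list to the thoughts by an independent uniform permutation. Each realization of the permutations defines one agent.

At turn $1$ the policy continues with probability $\theta$, and we take $\theta=\frac12$. At turn $j\ge2$, if alive, it tests its history's bits
$$X_{[j-1,j]},\ X_{[j-2,j]},\ \dots,\ X_{[1,j]}$$
in this order. It quits at the first zero and continues if there is none.

Every such agent lies in $\mathcal A(S,\alpha,\omega)$. Only alive effects are viable, and their one-turn probabilities are $0$, $\frac12$ or $1$. This gives (F). Along a rollout all bits are independent. Hence, for $t\le j<b$ and whenever the conditioning is possible,
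$$\Pr(\text{alive at }b\mid h_t,\text{ alive at }j)=\prod_{k=j+1}^b\Big(\prod_{u\le t}X_{[u,k]}\prod_{t<u<k}q_{[u,k]}\Big).$$
Passing from $h_{t-1}$ to $h_t$ multiplies this by $\prod_{k=j+1}^bX_{[t,k]}/q_{[t,k]}$, which proves (C).

**Independent bits.** Fix an algorithm with budget $B$, and average over the permutations. Each new thought receives its vector without replacement from its parent's list, even when the algorithm chooses the thought. This can be coupled with sampling with replacement, except with probability $B^2/N$. Letting $N\to\infty$, it suffices to treat the model in which all stored bits are independent.

**Counting failures.** A bit is *exposed* when it is first tested. Everything the algorithm sees, including next-turn probabilities, depends only on exposed bits and independent randomness. Let $P_I$ and $F_I$ count the exposed bits of cell $I$ that equal one and zero, respectively. Each newly exposed bit equals one with conditional probability $q_I$, so
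$$\mathbb EF_I=x_I\,\mathbb EP_I. \tag{10}$$
Let $W$ indicate that a success is generated. We claim that, on every run,
$$P_I\ge W+\sum_{I'\supsetneq I}F_{I'}. \tag{11}$$

Write $I=[t,j]$. Along a trajectory, $I$ is tested before every cell that strictly contains it. Consider an interaction that exposes a zero bit of such a cell $I'$. Let $y$ be the depth-$t$ prefix of the history being extended. The $I$-bit of $y$ has already been exposed and equals one.

Since $I'$ starts no later than $t$, the zero bit is carried by $y$ or one of its prefixes. It is the first zero, in testing order, among all the bits they carry, because every earlier test passed. Thus $y$ determines the zero bit, and different zero bits give different histories $y$. The depth-$t$ prefix of a successful trajectory carries no zero at all, so it supplies one more such history. This proves (11).

Let $p=\mathbb EW$. Equations (10) and (11) give
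$$\mathbb EF_I\ge x_I\Big(p+\sum_{I'\supsetneq I}\mathbb EF_{I'}\Big).$$
By induction from longer cells to shorter ones, $\mathbb EF_I$ is at least $p$ times the total weight of nests with innermost cell $I$. An interaction exposes at most one zero, and one that completes a success exposes none. Therefore
$$B\ge\mathbb E\Big[W+\sum_IF_I\Big]\ge p\,\Phi(\omega).$$

**Gradient estimation.** On a successful trajectory the score is $1/\theta$, so $|g|=GJ>0$. Compare each hard agent with a twin that has the same policy but whose environment always fails at the last turn. The twin has $J=0$ and belongs to the class, so (1) forces $\widehat g=0$ almost surely on it.

The two runs agree until a success is generated. On the hard agent, the expected error is therefore at least $GJ\Pr(W=0)$. Accuracy forces $\Pr(W=1)\ge1-\varepsilon$, and hence $B\ge(1-\varepsilon)\Phi$. Generating a success also takes at least $H$ interactions. This completes the proof of Theorem 1. □

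### A.5 Forward Collectors and Stationary Credit

*Proof of Proposition 1.* Use the independent-bit model. When a forward algorithm has generated its depth-$t$ histories, no bit of a cell in $(0,t]\times(t,H]$ has been exposed. Each of the at most $B$ histories has all these bits equal to one with probability $e^{-\omega((0,t]\times(t,H])}$. A union bound gives the claim for finding a success. The twin argument extends it to gradient estimation. □

*Proof of Corollary 1.* Write $\Phi_\ell$ for the nest sum of a window of length $\ell$, so $\Phi_0=\Phi_1=1$. The window's largest cell can be added to any nest that omits it. Inclusion–exclusion in (7) counts those nests, giving
$$\Phi_{\ell+1}=e^{f(\ell)}(2\Phi_\ell-\Phi_{\ell-1}).$$
Put $u_\ell=1-\Phi_{\ell-1}/\Phi_\ell\in[0,1)$. Then $\Phi_{\ell+1}/\Phi_\ell=e^{f(\ell)}(1+u_\ell)$. With sums over $1\le\ell<H$,
$$-\sum\log(1-u_\ell)=\log\Phi_{H-1}\le\log\Phi_H\le\beta+\sum\log(1+u_\ell).$$
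Hence $\sum u_\ell^2\le-\sum\log(1-u_\ell^2)\le\beta$. Cauchy–Schwarz now gives
$$\log\Phi_H\le\beta+\sum u_\ell\le\beta+\sqrt{\beta H}.$$

For the flat profile, let $s=\sqrt{1-e^{-\beta/H}}$. The recurrence has the solution
$$\Phi_\ell=\tfrac12\big[(1-s)^{1-\ell}+(1+s)^{1-\ell}\big].$$
Thus $\log\Phi_H=(1+o(1))\sqrt{\beta H}$. Theorem 1 gives the budget statement. □

### A.6 Proof of the Guarantee for Unknown Credit

**Proof of Theorem 2(a).** Unbiasedness follows from Lemma 1. There are at most $2SH$ effects in total, so the costs satisfy $T_d\le2SH^2m(1+rT_{d-1})$ with $T_{-1}=0$. Hence $T_d\le(4SH^2mr)^{d+1}$.

Fix a pair $(h,c)$ and write $v=v_c(h)$. Let $\Gamma$ be the event that a rollout from $h$ reaches $c$ and has a witness at every depth. Let $\eta_t$ be the populations of $U_d(h)$. We prove by induction on $d$ that, for every vector-valued $\xi$ with $\|\xi\|\le1$,
$$\mathbb E\big\|\eta_{|c|}(\mathbf 1_\Gamma\xi)-\mathbb E[\mathbf 1_\Gamma\xi\mid h]\big\|\le\varepsilon v. \tag{12}$$

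First note a consequence. If $(h,c)$ has rank at most $d$, then $\Pr(\Gamma\mid h)\ge3v/4$. By (12) and Markov's inequality, a run puts mass at least $v/2$ on $c$ with probability at least $1/2$. An average of $r$ runs is then at least $v/(2r)$, except with probability $2^{-r}$. For current effects, and in particular for rank $-1$, the score is exact.

To prove (12), put $\varphi(y)=\Pr(\Gamma\mid y)$ and $f(y)=\mathbb E[\mathbf 1_\Gamma\xi\mid y]$. Then $\|f\|\le\varphi\le v_c$. We bound each increment $\eta_{t+1}(f)-\eta_t(f)$.

For an atom $y$ of depth $t$, let $z_y$ maximize $v_z(y)/v_z(h)$ among effects $z$ for which $(y,z)$ has rank at most $d-1$. A child $y'$ with $\varphi(y')>0$ satisfies (4) for some witness, and hence for $z_y$. So
$$\mathbb E[\|f(y')\|^2\mid y]\le Kv\,\frac{v_{z_y}(y)}{v_{z_y}(h)}\,\varphi(y). \tag{13}$$
Call the atom *detected* if its score satisfies $\widehat v_{z_y}(y)\ge v_{z_y}(y)/(2r)$. By induction, given $\eta_t$, each atom is undetected with probability at most $2^{-r}$.

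Undetected atoms and their offspring contribute expected norm at most
$$2\cdot2^{-r}\,\mathbb E\eta_t(\varphi)\le\varepsilon v/(2H).$$

For detected atoms, set $Y=\sum_z\eta_t(\widehat v_z)/v_z(h)$, summing over effects of depth at least $t$ with $v_z(h)>0$. Each score is unbiased or zero, so $\mathbb EY\le2SH$. A detected atom has
$$\lambda_i\ge\frac{m\,w_i\,v_{z_{y_i}}(y_i)}{2r\,Y\,v_{z_{y_i}}(h)} .$$
By Lemma 1 and (13), the detected part of the increment is conditionally centered, with second moment at most $(2rKv/m)\,Y\eta_t(\varphi)$. Jensen's inequality and Cauchy–Schwarz bound its expected norm by
$$\sqrt{(2rKv/m)\;\mathbb EY\;\mathbb E\eta_t(\varphi)}\le v\sqrt{4rKSH/m}\le\varepsilon v/(2H).$$
Summing over $t$ proves (12).

Finally take $(h,c)=(h_0,\star)$. Successes outside $\Gamma$ have probability at most $\delta J$. By unbiasedness, they add at most $2\delta GJ$ to the expected error. □

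**Proof of Theorem 2(b).** Let $\Delta(a,b)$ denote either $\lfloor\log_2\Phi(a,b)\rfloor$ or the largest size of a positive-credit nest in $(a,b]$. We show by induction on $d$ that every pair $(h,c)$ with $c$ viable and $\Delta(|h|,|c|)\le d$ has rank at most $d$ with defect $0$.

Write $a=|h|$ and $b=|c|$. Fix a trajectory from $h$ to $c$ and a depth $a\le t<b$. Choose the largest $j\in[t,b]$ such that $j=t$ or $\Delta(t,j)<d$. We claim that the rectangle $R=(a,t]\times(j,b]$ has credit at most $1$.

If $j=b$, the rectangle is empty. Otherwise $\Delta(t,j+1)=d=\Delta(a,b)$. For the logarithmic choice of $\Delta$, this gives $\Phi(t,j+1)>\Phi(a,b)/2$, and Lemma 3(ii) applies. For the other choice, a positive-credit cell of $R$ would extend a nest of size $d$, which is impossible.

By (5), some viable $z$ of depth $j$ with $v_z(h_t)>0$ satisfies
$$\frac{v_c(h_t)}{v_c(h)}\le e\,\frac{v_z(h_t)}{v_z(h)} .$$
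The pair $(h_t,z)$ has rank at most $d-1$. This holds trivially if $j=t$, and by induction otherwise. Finally, (6) gives $v_c(h_{t+1})\le e^\beta v_c(h_t)/\alpha$. Thus $z$ is a witness with $K=e^{1+\beta}/\alpha$. □
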